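\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,theorem}
\newcommand\qed{\ifhmode\unskip\nobreak\fi\quad\ifmmode\square\else\hbox{$\square$}\fi}
\newcommand\dom{\operatorname{dom}}
\newcommand\R{\mathbb R}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
{\theorembodyfont{\normalfont}\newtheorem{remark}[theorem]{Remark}}

\begin{document}

\begin{center}\bf\Large
Sup-sums principles for finite-dimensional vector measures\\
without semicontinuity and convexity
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand\abstractname{}
\begin{abstract}\noindent
We compute the sup-sums $F$-divergence of a finite $\R^d$-valued measure for every proper convex function $F$, which need be neither lower semicontinuous nor measurable. The answer is an integral in which $F$ is closed along certain subspaces determined by the measure and by the class of partitions of unity. For Borel convex $F$ and absolutely continuous measures we find a necessary and sufficient condition on $F$ under which, for measurable partitions, this is always the usual integral $F$-divergence. The condition is automatic only for $d=1$. Finally, for absolutely continuous measures, finite measurable partitions, and a completely arbitrary $F\colon\R^d\to(-\infty,+\infty]$, we show that the supremum of sums is the attained minimum of the integrals of Borel convex functions majorizing $F$ on the convex core.
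\end{abstract}

\noindent\textbf{Keywords:} {\itshape $F$-divergence, sup-sums principle, vector measure, partition of unity, extended linear function, convex core}

\section*{Introduction}

The $F$-divergence of two probability distributions can be obtained in two ways: by integrating a convex function $F$ of the density, or by maximizing discrete divergences over finite partitions (see \cite{LV}). Bakhtin and Lebedev \cite[Theorem~10]{BL} proved a general form of this fact and called it the \emph{sup-sums principle}. For a finite nonnegative measure $\mu$, a finite real-valued measure $\nu$, and any convex $F\colon\R\to(-\infty,+\infty]$ it reads
\begin{equation}\label{BL}
 \sup_G\sum_{g\in G}\mu[g]\,F\biggl(\frac{\nu[g]}{\mu[g]}\biggr)
 =\int_X F\biggl(\frac{d\nu_a}{d\mu}\biggr)d\mu
 +\nu_s^+(X)F'(+\infty)+\nu_s^-(X)F'(-\infty).
\end{equation}
Here $G$ runs over finite measurable partitions of unity, $\mu[g]=\int g\,d\mu$, and $F'(\pm\infty)=\lim_{t\to\pm\infty}F(t)/t$. The measures $\nu_a$, $\nu_s^+\ge0$, $\nu_s^-\le0$ are the absolutely continuous and singular parts of $\nu$. No semicontinuity of $F$ is required.

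Formulae of this type for vector measures go back to Goffman and Serrin \cite{GS} and, for several probability distributions, to Gy\"orfi and Nemetz \cite{GN}. Closed (that is, lower semicontinuous) convex functions with infinite values are covered by Duchi, Khosravi and Ruan \cite[Proposition~1]{DKR}; see also the duality theory in \cite{R71}. All the vector results known to us assume at least lower semicontinuity. There is a reason for this: on $\R^2$ the analogue of \eqref{BL} fails for general convex $F$, and it still fails if $F$ is replaced under the integral by its closure (Remark~\ref{r-disc}).

In this article we find the formula that holds for all proper convex functions in every finite dimension (Theorem~\ref{t-main} and Corollary~\ref{c-main}). At a point $x$ the function has to be closed along a subspace $L(x)$, which does not depend on the function. For $d=1$ and measurable partitions the formula turns into \eqref{BL}. The same theorem covers continuous partitions of unity, which were treated in \cite[Theorem~7]{BL} for lower semicontinuous $F$. We show that this assumption is necessary there, and calculate the supremum without it (Theorem~\ref{t-cont}).

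Next we determine exactly when the closure may be omitted for measurable partitions. For a Borel sublinear function this is possible for all measures if and only if the function is the supremum of countably many extended linear functions (Theorem~\ref{t-crit}).

These results allow us to drop convexity as well. For an arbitrary function the supremum of sums equals a minimum of integrals of convex majorants, and the minimum is always attained (Theorem~\ref{t-gen} and Corollary~\ref{c-gen}). The closest statement known to us is the duality for moment persuasion of Dworczak and Kolotilin \cite{DK}. They consider a compact state space, an upper semicontinuous payoff and signals with arbitrarily many values, and obtain a continuous optimal majorant under a regularity condition, for example for a Lipschitz payoff. Our partitions are finite and our majorants may be discontinuous, but we need neither compactness nor any regularity of $F$.

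\section{Sup-sums \emph{F}-divergence of vector measures}

Throughout, $V$ is a finite-dimensional real vector space and $0\cdot\infty=0$. A function $p\colon V\to(-\infty,+\infty]$ is called \emph{homogeneous} if $p(0)=0$ and $p(tv)=tp(v)$ for $t>0$, and \emph{sublinear} if it is also subadditive. We put $\dom p=\{p<+\infty\}$.

The \emph{closure} of a function $\varphi$ \emph{along} a linear or affine subspace $M$ is
\[
 \varphi_M(v):=\lim_{\delta\to+0}\inf\{\varphi(w)\mid w\in M,\ |w-v|<\delta\},\qquad v\in M.
\]
The closure along the whole space is denoted by $\overline\varphi$. If $M\subset M'$, then $\varphi_{M'}\le\varphi_M\le\varphi$ on $M$. We use two standard facts on a sublinear function $p$ and a linear subspace $M$ (see \cite[Theorems 6.3, 7.4 and Corollary 13.2.1]{R}).

\smallskip
(C1) $p_M$ is the supremum of the linear functionals on $M$ not exceeding $p|_M$. By the Lindel\"of property a countable nonempty family of them suffices. We fix such a family $\mathcal A(p,M)$.

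\smallskip
(C2) The cone $M\cap\dom p$ and its closure have the same interior in $M$, and $p_M=p$ on this interior.

\smallskip
Let $\lambda$ be a $V$-valued measure on a measurable space $(X,\mathfrak A)$. We write it as $\lambda=fm$, where $m$ is a finite nonnegative measure and $f\colon X\to V$ is integrable, and put $\lambda[g]=\int gf\,dm$. Unless stated otherwise, `a.e.' refers to $m$.

A linear space $\cC$ of bounded measurable functions will be called \emph{admissible} if it contains the constants, is closed under $\max$ and $\min$, and is dense in $L^1(m)$. Its nonnegative elements form the cone $\cC_+$. The main examples are the space $\cB$ of all bounded measurable functions and the space of bounded continuous functions. In the latter case $m$ is a Borel measure on a metric space or a regular Borel measure on a compact Hausdorff space. For a homogeneous function $p$ set
\begin{equation}\label{rho}
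 \rho_p(\lambda;\cC):=\sup_G\sum_{g\in G}p(\lambda[g]),\qquad
 \rho_p(\lambda):=\rho_p(\lambda;\cB),
\end{equation}
where $G$ runs over finite families of elements of $\cC_+$ with sum $1$.

To relate this to $F$-divergence, take $V=\R\times\R^d$ and $\lambda=(\mu,\nu)$, where $\mu$ is finite and nonnegative and $\nu$ is $\R^d$-valued. Let $F\colon\R^d\to(-\infty,+\infty]$ be convex and \emph{proper}, i.e., not identically $+\infty$. Its recession function
\[
 F^\infty(y):=\sup_{z\in\dom F}\bigl(F(z+y)-F(z)\bigr)
\]
is sublinear \cite[Theorem~8.5]{R}. Put
\[
 \widehat F(s,y):=\begin{cases}
 sF(y/s),&s>0,\\ F^\infty(y),&s=0,\\ +\infty,&s<0,\end{cases}
 \qquad\quad \rho_F(\mu,\nu):=\rho_{\widehat F}(\lambda).
\]
The function $\widehat F$ is sublinear. Indeed, subadditivity for two points with $s>0$ is the convexity of $F$, for two points with $s=0$ it is the sublinearity of $F^\infty$, and in the mixed case it follows from the definition of $F^\infty$. The mixed case also shows that $F^\infty(y)$ is the least value of $0F(y/0)$ compatible with subadditivity. For $d=1$ we have $F^\infty(y)=yF'(\pm\infty)$ when $\pm y>0$, so $\rho_F$ is the sup-sums $F$-divergence of \cite{BL}.

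For an arbitrary $F\colon\R^d\to(-\infty,+\infty]$ we also use the homogeneous function $\widetilde F$ equal to $sF(y/s)$ for $s>0$, to $0$ at the origin, and to $+\infty$ elsewhere. It is sublinear if $F$ is convex, and Borel if $F$ is Borel. When $\nu=\xi\mu$ with an integrable $\xi\colon X\to\R^d$, we put $\rho_F(\mu,\xi\mu):=\rho_{\widetilde F}(\lambda)$. This agrees with the previous definition, since now $\mu[g]=0$ implies $\nu[g]=0$.

Note that if $p$ is homogeneous on $\R\times\R^d$, $A\subset\R^d$ is an affine subspace, and $M$ is the linear span of $\{1\}\times A$, then
\begin{equation}\label{affine}
 p_M(1,y)=H_A(y)\quad\text{for } y\in A,\qquad\text{where } H=p(1,\,\cdot\,).
\end{equation}
This follows from the equality $p(s,z)=sH(z/s)$ for $s$ close to $1$.

\medskip
We now introduce the subspaces along which the closures will be taken. For $g\in\cB_+$ let $S(g)$ be the least linear subspace containing $f(x)$ for a.e.\ $x\in\{g>0\}$. It exists because subspaces with this property are stable under finite intersections. By a \emph{field} of subspaces we mean a map $x\mapsto L(x)$ that has at most countably many values and measurable level sets.

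\begin{lemma}\label{l-field}
For every admissible $\cC$ there is a field $L$ of linear subspaces of $V$, unique up to a null set, such that

\textup{a)} for each $g\in\cC_+$ we have $L(x)\subset S(g)$ a.e.\ on $\{g>0\}$;

\textup{b)} there is a sequence $u_n\in\cC_+$ such that for a.e.\ $x$ we have $u_n(x)>0$ and $L(x)=S(u_n)$ for some $n$.

\noindent In particular, $f(x)\in L(x)$ a.e.
\end{lemma}

We call $L$ the \emph{local span} of $\lambda$ with respect to $\cC$. In the main cases it has a direct description.

\begin{lemma}\label{l-ident}
\textup{i)} For $\cC=\cB$ the local span is the least field, up to null sets, such that $f(x)\in L(x)$ a.e. Moreover, for every linear subspace $M$,
\begin{equation}\label{diffuse}
 m\{x\mid f(x)\in M,\ L(x)\not\subset M\}=0.
\end{equation}

\textup{ii)} Let $m$ be a Borel measure on a separable metric space or a regular Borel measure on a compact Hausdorff space, and let $\cC$ consist of the bounded continuous functions. Then, for a.e.\ $x$, $L(x)$ is the least linear subspace that contains $f$ a.e.\ on some neighbourhood of $x$.
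\end{lemma}

The last lemma of this section sharpens Jensen's inequality. Its proof is the usual supporting hyperplane argument, which also underlies the theory of convex cores of Csisz\'ar and Mat\'u\v s \cite{CM}.

\begin{lemma}\label{l-jensen}
For every sublinear $p$ and every $g\in\cB_+$,
\[
 p(\lambda[g])\le\int_{\{g>0\}}g\,p_{S(g)}(f)\,dm.
\]
\end{lemma}

We turn to the proofs.

\medskip
\textit{Proof of Lemma \ref{l-field}.}
For $k=0,\dots,\dim V$ choose a countable family $\mathcal F_k$ of functions $u\in\cC_+$ with $\dim S(u)\le k$ for which the set
\[
 W_k=\bigcup_{u\in\mathcal F_k}\{u>0\}
\]
has the largest possible measure. Then each $g\in\cC_+$ with $\dim S(g)\le k$ vanishes a.e.\ outside $W_k$. Arrange the function $1$ and the elements of all the $\mathcal F_k$ in a sequence $u_n$. Among the indices $n$ with $u_n(x)>0$ let $n(x)$ be the first one minimizing $\dim S(u_n)$, and put $L(x)=S(u_{n(x)})$. This is a field satisfying b), and $\dim L\le k$ on $W_k$.

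To prove a), take $g\in\cC_+$ and $n$ with $S(u_n)\not\subset S(g)$. We must show that $E=\{x\mid g(x)>0,\ n(x)=n\}$ is null. The function $g'=\min\{g,u_n\}$ is positive on $E$, and $S(g')\subset S(g)\cap S(u_n)$. Hence $k:=\dim S(g')<\dim S(u_n)$. Almost all of $E$ lies in $W_k$, whereas $\dim L>k$ on $E$. So $m(E)=0$.

A field with property a) is a.e.\ contained in any field with property b), which gives uniqueness. The last assertion follows from b). \qed

\medskip
\textit{Proof of Lemma \ref{l-ident}.}
i) If $g$ is the indicator of $\{f\in M\}$, then $S(g)\subset M$, so a) gives \eqref{diffuse}. If a field $L'$ contains $f$ a.e., apply \eqref{diffuse} to each of its values to get $L\subset L'$ a.e.

ii) Denote the subspace described in the statement by $L'(x)$. By b), $L'\subset L$ a.e. By Urysohn's lemma, the set $O_k=\{\dim L'\le k\}$ is the union of the open sets $\{g>0\}$ over all $g\in\cC_+$ with $\dim S(g)\le k$. By the Lindel\"of property or by regularity, countably many of them cover $O_k$ up to a null set. So a) gives $\dim L\le k$ a.e.\ on $O_k$. Thus $\dim L\le\dim L'$ a.e., and $L=L'$ a.e. \qed

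\medskip
\textit{Proof of Lemma \ref{l-jensen}.}
Put $S=S(g)$ and $v=\lambda[g]\in S$. The integral is well defined, since $p_S$ is lower semicontinuous and has a linear minorant. We may assume that it is finite and that $S\ne\{0\}$. Then a.e.\ on $\{g>0\}$ the vector $f$ belongs to the closure $C$ of the convex cone $S\cap\dom p$.

Suppose $v$ is not interior to $C$ in $S$. Then there is a nonzero linear functional $b$ on $S$ with $b\ge0$ on $C$ and $b(v)\le0$. As $b(v)=\int_{\{g>0\}}g\,b(f)\,dm$, we get $b(f)=0$ a.e.\ on $\{g>0\}$, contrary to the minimality of $S$. So $v$ is interior to $C$, and by (C2) and (C1),
\[
 p(v)=p_S(v)=\sup_{a\in\mathcal A(p,S)}\int_{\{g>0\}}g\,a(f)\,dm
 \le\int_{\{g>0\}}g\,p_S(f)\,dm. \qed
\]

\section{Sup-sums principle for arbitrary convex functions}

The following theorem is the basic result of the article.

\begin{theorem}[sup-sums principle]\label{t-main}
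Let $p$ be any sublinear function on a finite-dimensional space $V$, let $\lambda=fm$ be a $V$-valued measure, and let $L$ be its local span with respect to an admissible space $\cC$. Then
\begin{equation}\label{main}
 \rho_p(\lambda;\cC)=\int_X p_{L(x)}\bigl(f(x)\bigr)\,dm(x).
\end{equation}
\end{theorem}

The integrand is measurable even when $p$ is not, because $L$ has countably many values $M$ and each $p_M$ is lower semicontinuous. It is bounded below by $a(f)$ for any linear $a\le p$.

\begin{corollary}\label{c-main}
Let $F$ be a proper convex function on $\R^d$, let $\mu$ be a finite nonnegative measure, and let $\nu=\nu_a+\nu_s$ be the Lebesgue decomposition of an $\R^d$-valued measure with respect to $\mu$. Then
\begin{equation}\label{mainF}
 \rho_F(\mu,\nu)=\int_X F_{A(x)}\biggl(\frac{d\nu_a}{d\mu}\biggr)d\mu
 +\int_X (F^\infty)_{N(x)}\biggl(\frac{d\nu_s}{d|\nu_s|}\biggr)d|\nu_s|.
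\end{equation}
Here $A$ is the least field of affine subspaces containing $d\nu_a/d\mu$ $\mu$-a.e., and $N$ is the least field of linear subspaces containing $d\nu_s/d|\nu_s|$ $|\nu_s|$-a.e.
\end{corollary}

\textit{Proof of Theorem \ref{t-main}.}
Denote the integrand in \eqref{main} by $\varphi$. If $g\in\cC_+$, then $f(x)\in L(x)\subset S(g)$ a.e.\ on $\{g>0\}$, and hence $p_{S(g)}(f)\le\varphi$ a.e.\ on this set. Lemma~\ref{l-jensen} gives $p(\lambda[g])\le\int g\varphi\,dm$. Summation over a partition of unity yields $\rho_p(\lambda;\cC)\le\int\varphi\,dm$.

For the opposite inequality take the functions $u_n$ from Lemma~\ref{l-field}. List all pairs $(u_n,a)$ with $a\in\mathcal A(p,S(u_n))$ as $(w_i,a_i)$, $i\ge1$, and extend each $a_i$ linearly to $V$. Add the pair $(w_0,a_0)$, where $w_0=1$ and $a_0$ is a linear minorant of $p$ on $V$. Thus
\begin{equation}\label{minor}
 a_i\le p\quad\text{on } S(w_i),\qquad i\ge0.
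\end{equation}
The integrable functions
\[
 \varphi_k(x)=\max\{a_i(f(x))\mid 0\le i\le k,\ w_i(x)>0\}
\]
increase with $k$. By Lemma~\ref{l-field}\,b) and (C1), their limit is at least $\varphi$ a.e. By monotone convergence it remains to prove that $\rho_p(\lambda;\cC)\ge\int\varphi_k\,dm$ for each $k$.

Fix $k$, and let $E_i$ be the set where $i$ is the first index realizing the above maximum. The sets $E_0,\dots,E_k$ partition $X$, and $w_i>0$ on $E_i$. As $\cC$ is admissible, for $i=1,\dots,k$ there are $h_{ij}\in\cC_+$ converging a.e.\ to the indicator $1_{E_i}$ as $j\to\infty$. Define successively
\[
 g_{ij}=\min\Bigl\{h_{ij},\ jw_i,\ 1-\sum_{1\le l<i}g_{lj}\Bigr\}\quad(i=1,\dots,k),
 \qquad g_{0j}=1-\sum_{i=1}^k g_{ij}.
\]
For each $j$ these functions form a partition of unity in $\cC$. By induction on $i\ge1$ we have $g_{ij}\to1_{E_i}$ a.e. Indeed, outside $E_i$ the first term under the minimum tends to $0$, and on $E_i$ the three terms tend to $1$, $+\infty$, $1$. Consequently $g_{0j}\to1_{E_0}$ a.e.\ as well.

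The function $g_{ij}$ vanishes wherever $w_i$ does, so $\lambda[g_{ij}]\in S(w_i)$. By \eqref{minor} and dominated convergence,
\[
 \rho_p(\lambda;\cC)\ge\sum_{i=0}^k p(\lambda[g_{ij}])
 \ge\sum_{i=0}^k\int_X g_{ij}\,a_i(f)\,dm\ \longrightarrow\ \int_X\varphi_k\,dm. \qed
\]

\medskip
\textit{Proof of Corollary \ref{c-main}.}
Write $X=X_a\sqcup X_s$ with $\mu(X_s)=|\nu_s|(X_a)=0$. Put $\xi=d\nu_a/d\mu$ and $\eta=d\nu_s/d|\nu_s|$. Then $(\mu,\nu)=fm$, where
\begin{equation}\label{repr}
 m=\mu+|\nu_s|,\qquad f=(1,\xi)\ \text{ on } X_a,\qquad f=(0,\eta)\ \text{ on } X_s.
\end{equation}
Let $L$ be the least field containing $f$ (Lemma~\ref{l-ident}). The map $A\mapsto\operatorname{span}(\{1\}\times A)$ is an order isomorphism between nonempty affine subspaces of $\R^d$ and linear subspaces of $\R\times\R^d$ not lying in $\{s=0\}$. Hence the least field $A(x)$ exists and corresponds to $L(x)$ on $X_a$. On $X_s$ minimality gives $L(x)=\{0\}\times N(x)$. Now apply Theorem~\ref{t-main} to $\widehat F$ and use \eqref{affine}. \qed

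\begin{remark}
Let $d=1$. Then $A(x)=\{\xi(x)\}$ when $\xi(x)$ is an atom of the distribution of $\xi$, and $A(x)=\R$ at almost all other points. Since $F$ and $\overline F$ differ at no more than two points, $F_{A(x)}(\xi(x))=F(\xi(x))$ $\mu$-a.e. Moreover, $F^\infty$ is lower semicontinuous at $\pm1$. So \eqref{mainF} becomes \eqref{BL}.
\end{remark}

\begin{remark}\label{r-disc}
Let $d=2$. Let $F$ be zero in the open unit disc, $+\infty$ outside the closed disc, and equal to an arbitrary function $\psi\ge0$ on the circle. Such an $F$ is convex. Take the circle as $X$ and put $\xi(x)=x$. A line meets the circle in at most two points, so $A(x)=\{x\}$ at the atoms of $\mu$ and $A(x)=\R^2$ at almost all other points. Therefore
\[
 \rho_F(\mu,\xi\mu)=\sum_{x\in X}\psi(x)\,\mu\{x\}.
\]
If $\psi\equiv1$ and $\mu$ is the sum of a unit atom and the normalized arc length, then
\[
 \int_X\overline F(\xi)\,d\mu=0,\qquad \rho_F(\mu,\xi\mu)=1,\qquad \int_X F(\xi)\,d\mu=2.
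\]
Extending $F$ by $+\infty$ outside a plane gives the same example for every $d>2$.
\end{remark}

\begin{remark}
Finite dimension is essential. Let $V=\ell^1$, and let $p$ be zero on finitely supported sequences and $+\infty$ elsewhere. Take $X=\mathbb N$, $m\{n\}=2^{-n}$, and let $f(n)$ be the $n$th basis vector. Then the right-hand side of \eqref{main} is zero, but $p(\lambda[1])=+\infty$.
\end{remark}

\section{Sup-sums principle for continuous partitions of unity}

Denote by $\rho_{p,c}(\lambda)$ and $\rho_{F,c}(\mu,\nu)$ the suprema over finite continuous partitions of unity. Theorem~\ref{t-main} and Lemma~\ref{l-ident}\,ii) compute them in any finite dimension. Here are two consequences.

\begin{theorem}\label{t-cont}
\textup{i)} A sublinear function $p$ on $V$ satisfies $\rho_{p,c}(\lambda)=\rho_p(\lambda)$ for all $V$-valued Borel measures on all metric spaces if and only if it is lower semicontinuous.

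\textup{ii)} Let $\mu\ge0$ and $\nu$ be finite real-valued Borel measures on a separable metric space, or finite regular ones on a compact Hausdorff space. Let $U_t$ be the union of all open sets on which the measures $\nu$ and $t\mu$ coincide. Then for every proper convex function $F$ on $\R$,
\[
 \rho_{F,c}(\mu,\nu)=\rho_{\overline F}(\mu,\nu)
 +\sum_{t:\ \overline F(t)<F(t)}\bigl(F(t)-\overline F(t)\bigr)\mu(U_t),
\]
where the sum has at most two terms.
\end{theorem}

\textit{Proof.}
i) If $p$ is lower semicontinuous, then $p_M=p$ on every $M$, and both suprema equal $\int p(f)\,dm$.

Suppose that $\overline p(v)<p(v)$. Then $v\ne0$, the linear span $D$ of $\dom p$ contains $v$, and $p_D(v)=\overline p(v)<+\infty$. Take $X=\{0\}\cup\{1/n\mid n\in\mathbb N\}$ with $m\{0\}=1$ and $m\{1/n\}=2^{-n}$. Let $f(0)=v$, and let $f(1/n)$ run periodically through a basis of $D$ contained in $\dom p$. For measurable partitions $L(x)=\R f(x)$ everywhere, and the integrand in \eqref{main} is $p(f)$. For continuous partitions the only change is that $L(0)=D$. So $\rho_p(\lambda)=p(v)+c$ and $\rho_{p,c}(\lambda)=\overline p(v)+c$ with the same finite $c$.

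ii) Use representation \eqref{repr}. Almost everywhere, the local span for continuous partitions is either the line $\R f(x)$ or the whole plane.

By the definition of $F'(\pm\infty)$, the function $\widehat F$ is lower semicontinuous at $(0,\pm1)$. So on $X_s$ the integrand in \eqref{main} equals $F^\infty(\eta)$ in both cases. It does not change when $F$ is replaced by $\overline F$.

On $X_a$, by \eqref{affine}, the integrand is $F(\xi)$ in the first case and $\overline F(\xi)$ in the second. Finally, by Lemma~\ref{l-ident}\,ii), the set $\{x\mid L(x)=\R(1,t)\}$ coincides with $U_t$ up to a null set, and $\xi=t$ a.e.\ on it. This proves the formula. \qed

\section{Criterion for the integral formula}

From now on, unless $\cC$ is indicated, partitions of unity are measurable. We ask for which functions the closure in \eqref{main} can be omitted.

Given linear functionals $b_1,\dots,b_k,b$ on $V$, where $k\ge0$, define $a\colon V\to[-\infty,+\infty]$ as follows. If all $b_i(v)$ vanish, put $a(v)=b(v)$. Otherwise put $a(v)=\pm\infty$, with the sign of the first nonzero $b_i(v)$. Such functions $a$ will be called \emph{extended linear}. They are Borel, and $a(v+w)=a(v)+a(w)$ whenever $a(v),a(w)<+\infty$.

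These functions are the counterparts of the semispaces studied by Klee \cite{K}. Waggoner \cite{W} described them and showed that every convex function is the supremum of a family of their translates. For us the size of the family is what matters. A sublinear function will be called \emph{countably supported} if it is the pointwise supremum of countably many extended linear functions. Every such function is Borel. By (C1), every lower semicontinuous sublinear function is countably supported.

\begin{theorem}\label{t-crit}
For a Borel sublinear function $p$ on $V$ the following are equivalent:

\textup{i)} $\rho_p(fm)=\int_X p(f)\,dm$ for all finite measure spaces $(X,\mathfrak A,m)$ and all integrable $f\colon X\to V$;

\textup{ii)} for every linear subspace $M$ the set $J_M=\{v\in M\mid p_M(v)<p(v)\}$ is covered by at most countably many proper linear subspaces of $M$;

\textup{iii)} $p$ is countably supported.
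\end{theorem}

\begin{corollary}\label{c-crit}
Let $F$ be a proper Borel convex function on $\R^d$. The equality $\rho_F(\mu,\xi\mu)=\int F(\xi)\,d\mu$ holds for all finite $\mu\ge0$ and all integrable $\xi$ if and only if, for every affine subspace $A$, the set $\{y\in A\mid F_A(y)<F(y)\}$ is covered by at most countably many proper affine subspaces of $A$.
\end{corollary}

Two lemmas are needed. The first is a Hahn---Banach type statement, proved by the descent in dimension used in \cite{W}. The second is a higher-dimensional measure version of a theorem of van Engelen, Kunen and Miller \cite{EKM} on analytic plane sets not covered by countably many lines.

\begin{lemma}\label{l-ext}
Let $p$ be sublinear and let $\mathcal M$ be a countable family of linear subspaces. Then there is a countably supported sublinear function $q\le p$ such that $q\ge p_M$ on $M$ for all $M\in\mathcal M$.
\end{lemma}

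\textit{Proof.}
We first show, by induction on $\dim V$, that any linear functional $a\le p|_M$ on a subspace $M$ has an extended linear extension $\tilde a\le p$ to $V$. Consider the convex cone $C=M+\dom p$.

Suppose $C=V$, which includes the case $\dim V=0$. Then the function
\[
 \sigma(v)=\inf_{z\in M}\bigl(p(v-z)+a(z)\bigr)
\]
is everywhere less than $+\infty$. Given $v$, choose $z'\in M$ with $p(-v-z')<+\infty$. For all $z\in M$,
\[
 p(v-z)+p(-v-z')\ge p(-z-z')\ge-a(z)-a(z'),
\]
so $\sigma(v)>-\infty$. Thus $\sigma$ is a finite sublinear function with $\sigma\le p$ on $V$ and $\sigma\le a$ on $M$. Any linear minorant of $\sigma$ coincides with $a$ on $M$ and can serve as $\tilde a$.

Suppose $C\ne V$. Then there is a nonzero linear functional $b_1$ with $b_1\le0$ on $C$, and it vanishes on $M$. Define $\tilde a$ on $\ker b_1$ by the induction hypothesis, and put $\tilde a=\pm\infty$ where $\pm b_1>0$. Since $p=+\infty$ on $\{b_1>0\}$, we have $\tilde a\le p$.

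Now let $q$ be the supremum of $\tilde a$ over $a\in\mathcal A(p,M)$ and $M\in\mathcal M\cup\{V\}$. Then $\overline p\le q\le p$, and $q\ge p_M$ on $M$. Clearly $q$ is homogeneous. It is subadditive because each $\tilde a$ is additive on $\{\tilde a<+\infty\}$. \qed

\begin{lemma}\label{l-cantor}
Let $J$ be a Borel subset of a space $M$ of finite dimension $n\ge1$ that is not covered by countably many proper linear subspaces. Let $m$ be the symmetric Bernoulli measure on $X=\{0,1\}^{\mathbb N}$. Then there is a continuous map $f\colon X\to J$ such that $m\{f\in M'\}=0$ for every proper linear subspace $M'\subset M$.
\end{lemma}

\textit{Proof.}
As a Borel set, $J$ is the image of a complete separable metric space $Z$ under a continuous map $\pi$ \cite[Theorem~13.7]{Ke}. Call a subset of $Z$ \emph{small} if its image is covered by countably many proper subspaces. The union of all small open sets is small, by the Lindel\"of property. After deleting it we may assume that $Z$ is nonempty, complete, and has no nonempty small open subsets.

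We construct nonempty open sets $Z_\omega$ indexed by finite binary words, starting with $Z$ for the empty word. For words of length $k\ge1$ we require that

1) $Z_\omega$ has diameter at most $2^{-k}$, and its closure lies in $Z_{\omega'}$, where $\omega'$ is $\omega$ without the last letter;

2) if $l\le n$, the words $\omega_1,\dots,\omega_l$ of length $k$ are distinct, and $z_i\in Z_{\omega_i}$, then $\pi(z_1),\dots,\pi(z_l)$ are linearly independent.

To construct level $k$, choose points $z_\omega\in Z_{\omega'}$ one after another, so that $\pi(z_\omega)$ lies outside the span of every set of at most $n-1$ vectors already chosen at this level. This is possible because $Z_{\omega'}$ is not small. Linear independence is an open condition, so sufficiently small balls around the $z_\omega$ satisfy 1) and 2).

For $x\in X$, the sets corresponding to the initial words of $x$ have a single common point $z(x)$, which depends continuously on $x$. Put $f(x)=\pi(z(x))$. By 2), a proper subspace $M'$ meets at most $n-1$ of the sets $\pi(Z_\omega)$ of level $k$. Hence $m\{f\in M'\}\le(n-1)2^{-k}$ for all $k$. \qed

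\medskip
\textit{Proof of Theorem \ref{t-crit}.}
i) $\Rightarrow$ ii). Suppose ii) fails for some $M$. Then $M\ne\{0\}$, since $J_{\{0\}}$ is empty. Apply Lemma~\ref{l-cantor} to the Borel set $J_M$. The function $p_M(f)$ is finite everywhere, so we can restrict $m$ to a set of positive measure on which it is bounded. The least field containing $f$ equals $M$ a.e., because $\{f\in M'\}$ is null for every proper $M'\subset M$. By Theorem~\ref{t-main},
\[
 \rho_p(fm)=\int_X p_M(f)\,dm<\int_X p(f)\,dm.
\]

ii) $\Rightarrow$ iii). Form a family $\mathcal M$ as follows. Include $V$, and together with each $M$ include countably many proper subspaces of $M$ covering $J_M$. Dimensions decrease at each step, so $\mathcal M$ is countable. Let $q\le p$ be given by Lemma~\ref{l-ext}. For $v\in V$ take $M\in\mathcal M$ of the least dimension containing $v$. Then $v\notin J_M$, whence $q(v)\ge p_M(v)=p(v)$. So $p=q$.

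iii) $\Rightarrow$ i). Let $a\le p$ be an extended linear function defined by $b_1,\dots,b_k,b$, and let $M$ be a value of $L$. If all $b_i$ vanish on $M$, then $a|_M$ is linear. Otherwise let $b_i$ be the first functional that does not vanish on $M$. By \eqref{diffuse} applied to $\ker b_i$, we have $b_i(f(x))\ne0$ a.e.\ on $\{L=M\}$, and for such $x$ the function $a|_M$ is constant near $f(x)$. In both cases $a(f)\le p_M(f)$ a.e.\ on $\{L=M\}$. Taking the supremum over countably many $a$, we obtain $p(f(x))=p_{L(x)}(f(x))$ a.e. It remains to apply Theorem~\ref{t-main}. \qed

\medskip
\textit{Proof of Corollary \ref{c-crit}.}
Take $p=\widetilde F$. If $M\subset\{s=0\}$, then $J_M$ is empty. Any other $M$ is the span of some $\{1\}\times A$. By \eqref{affine}, outside the proper subspace $M\cap\{s=0\}$ the set $J_M$ consists of the positive multiples of the points $(1,y)$ with $y\in A$ and $F_A(y)<F(y)$. So the condition of the corollary is condition ii) for $p$, and it is sufficient.

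If it fails, the function $f$ constructed in the proof of i) $\Rightarrow$ ii) has positive first coordinate a.e. Hence $fm$ has the form $(\mu,\xi\mu)$, and $\rho_F(\mu,\xi\mu)<\int F(\xi)\,d\mu$. \qed

\section{Sup-sums principle without convexity}

Definition \eqref{rho} makes sense for every homogeneous function $p$. It involves only the values of $p$ on the convex cone
\[
 K=\{\lambda[g]\mid g\in\cB_+\}.
\]

\begin{theorem}[general sup-sums principle]\label{t-gen}
Let $p\colon V\to(-\infty,+\infty]$ be any homogeneous function and let $\lambda=fm$ be a $V$-valued measure.

\textup{i)} For every admissible $\cC$, with the corresponding local span $L$,
\[
 \rho_p(\lambda;\cC)=\min\biggl\{\int_X q_{L(x)}\bigl(f(x)\bigr)\,dm\biggm|
 q\text{ is sublinear},\ q\ge p\text{ on }V\biggr\}.
\]

\textup{ii)} For measurable partitions,
\[
 \rho_p(\lambda)=\min\biggl\{\int_X q(f)\,dm\biggm|
 q\text{ is Borel and sublinear},\ q\ge p\text{ on }K\biggr\},
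\]
and this minimum is attained at a countably supported function.
\end{theorem}

\begin{corollary}\label{c-gen}
Let $F\colon\R^d\to(-\infty,+\infty]$ be an arbitrary function, let $\mu$ be a finite nonnegative measure, and let $\xi\colon X\to\R^d$ be integrable. Put $D=\{\mu[g\xi]/\mu[g]\mid g\in\cB_+,\ \mu[g]>0\}$. Then
\begin{equation}\label{gen}
 \sup_G\sum_{g\in G,\ \mu[g]>0}\mu[g]\,F\biggl(\frac{\mu[g\xi]}{\mu[g]}\biggr)
 =\min_H\int_X H(\xi)\,d\mu,
\end{equation}
where $G$ runs over finite measurable partitions of unity, and $H$ runs over Borel convex functions $\R^d\to(-\infty,+\infty]$ such that $H\ge F$ on $D$. If $F$ is lower semicontinuous, the minimum is attained at a lower semicontinuous convex $H$ such that $H\ge F$ on all of $\R^d$.
\end{corollary}

The set $D$ is the convex core of the distribution of $\xi$ in the sense of \cite{CM}. The proof of part i) follows the scheme of \cite{DK}: take a supergradient of the concave value function and minimize it under a moment constraint. In our setting the supergradient exists for a purely algebraic reason. The resulting majorant need not be semicontinuous, and the preceding sections are what turns it into an integral.

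\medskip
\textit{Proof of Theorem \ref{t-gen}.}
For every $q$ allowed in i) we have $\rho_p(\lambda;\cC)\le\rho_q(\lambda;\cC)$, and the latter is the integral in i) by Theorem~\ref{t-main}. Likewise, for every $q$ allowed in ii), $\rho_p(\lambda)\le\rho_q(\lambda)\le\int q(f)\,dm$. So we only have to find functions $q$ giving equality. If the left-hand side is $+\infty$, the lower semicontinuous sublinear function equal to $+\infty$ outside the origin will do. Assume that it is finite.

i) For $g\in\cC_+$ set
\[
 R(g)=\sup\Bigl\{\sum_{i=1}^n p(\lambda[g_i])\Bigm|
 n\in\mathbb N,\ g_i\in\cC_+,\ \sum_{i=1}^n g_i=g\Bigr\}.
\]
The functional $R$ is positively homogeneous and superadditive, $R(g)\ge p(\lambda[g])>-\infty$, and $R(1)=\rho_p(\lambda;\cC)$. If $g\le c$ for a constant $c>0$, then $R(g)+R(c-g)\le cR(1)$. Hence $R$ is finite and concave on $\cC_+$.

Since every $h\in\cC$ is bounded, $t\mapsto R(1+th)$ is finite and concave in a two-sided neighbourhood of zero. So there is a finite limit
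\[
 T(h)=\lim_{t\to+0}\frac{R(1+th)-R(1)}{t}.
\]
The functional $T$ is positively homogeneous and, by the concavity of $R$, superadditive on $\cC$. Also $T(\pm1)=\pm R(1)$, and $T\ge R$ on $\cC_+$ by the superadditivity of $R$. The Hahn---Banach theorem gives a linear functional $\ell\ge T$ on $\cC$. It satisfies
\begin{equation}\label{ell}
 \ell(1)=\rho_p(\lambda;\cC),\qquad \ell(g)\ge p(\lambda[g])\quad\text{for } g\in\cC_+.
\end{equation}
Define
\[
 r(v)=\inf\{\ell(g)\mid g\in\cC_+,\ \lambda[g]=v\},\qquad \inf\varnothing=+\infty.
\]
By \eqref{ell}, $r\ge p$ on $V$; in particular $r>-\infty$ and $r(0)=0$. As $\ell$ and $\lambda$ are linear, $r$ is sublinear. For any partition of unity $G$ in $\cC$,
\[
 \sum_{g\in G}r(\lambda[g])\le\sum_{g\in G}\ell(g)=\ell(1).
\]
Thus $\rho_r(\lambda;\cC)=\rho_p(\lambda;\cC)$, and by Theorem~\ref{t-main} the minimum in i) is attained at $r$.

ii) Take this $r$ for $\cC=\cB$, so that $\dom r=K$. Let $\mathcal M$ be the countable family of all finite sums of values of $L$, including $\{0\}$. For $g\in\cB_+$ we have $f(x)\in L(x)\subset S(g)$ a.e.\ on $\{g>0\}$. Hence $S(g)$ is the sum of those values that $L$ takes on subsets of $\{g>0\}$ of positive measure. As $\dim V<\infty$, it follows that $S(g)\in\mathcal M$.

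Apply Lemma~\ref{l-ext} to $r$ and $\mathcal M$ to get a countably supported $q\le r$. By Theorem~\ref{t-crit},
\[
 \int_X q(f)\,dm=\rho_q(\lambda)\le\rho_r(\lambda)=\rho_p(\lambda).
\]
It remains to check that $q\ge p$ on $K$. Let $v=\lambda[g]$ with $g\in\cB_+$, and put $S=S(g)$. The linear map $h\mapsto\lambda[gh]$ sends $\cB$ onto $S$. Indeed, a linear functional $b$ annihilating its range satisfies $g\,b(f)=0$ a.e., and so vanishes on $S$. Therefore the set
\[
 \{\lambda[g(1+h)]\mid h\in\cB,\ |h|\le1\}\subset\dom r
\]
is a neighbourhood of $v$ in $S$. By (C2), $q(v)\ge r_S(v)=r(v)\ge p(v)$. \qed

\medskip
\textit{Proof of Corollary \ref{c-gen}.}
Take $m=\mu$, $f=(1,\xi)$, $p=\widetilde F$. The cone $K$ consists of the origin and the positive multiples of the points $(1,y)$ with $y\in D$. The maps $H\mapsto\widetilde H$ and $q\mapsto q(1,\,\cdot\,)$ carry the functions allowed in \eqref{gen} to those allowed in Theorem~\ref{t-gen}\,ii) and back, preserving the integrals. This proves \eqref{gen}.

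If $F$ is lower semicontinuous, take a minimizer $q$ in Theorem~\ref{t-gen}\,i) for $\cC=\cB$, and let $H$ be the closure of the convex function $q(1,\,\cdot\,)\ge F$. Then $H\ge F$ everywhere. By \eqref{affine}, $H(\xi(x))=\overline q(f(x))\le q_{L(x)}(f(x))$ a.e., so $H$ is a minimizer in \eqref{gen}. \qed

\begin{remark}
For general $F$ the condition `$H\ge F$ on $D$' cannot be replaced by `$H\ge F$ on the closure of $D$'. In Remark~\ref{r-disc} take $\psi\equiv1$ and let $\mu$ be the normalized arc length. Then the closure of $D$ contains the circle, and the left-hand side of \eqref{gen} is $0$. But every Borel $H$ majorizing $F$ on the circle has integral at least $1$.
\end{remark}

\end{document}
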